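# The Intrinsic Robustness of Learnable Classifiers under Label Uncertainty: Exact Minimax Limits and Annotation Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Evans suggested that inputs with uncertain labels are a basic cause of adversarial vulnerability, and that robustness limits should refer to classifiers that can be learned. We determine such a limit in the minimax sense. We assume that the concept lies in a class of finite VC (or graph) dimension $d$, and that perturbations preserve the label of inputs whose label uncertainty is below $\gamma_1$. We count adversarial errors only on clear inputs, whose uncertainty is at most $\gamma_0=\gamma_1-\Delta$. Each training input carries its true label and $r$ independent annotator votes.

Although a classifier with zero risk exists, the best worst-case risk of a two-class learner with unlimited data is exactly $1/\big(2+2T_r(1+2\Delta/(1-\gamma_1))\big)$, where $T_r$ is the Chebyshev polynomial. For any number of classes, one convex program gives the limit exactly, and gives the risk at sample size $m$ within a factor $O(\log^2m)$. For thresholds in $[0.1,0.9]$ and small $\delta$, reaching risk $\delta$ takes $\Theta\big(d\log(1/\delta)/(\delta\Delta^2)\big)$ votes in total if all inputs receive equally many, and $\Theta\big(d/(\delta\Delta^2)\big)$ if votes are requested sequentially.

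## 1 Introduction

Concentration of measure limits adversarial robustness, because in a concentrated space every error region of non-negligible measure has a large expansion (Gilmer et al., 2018; Fawzi et al., 2018; Mahloujifar et al., 2019). These arguments take the error rate as given, and they ignore the labels.

Zhang and Evans (2022) argued that the relevant limit is the robustness of classifiers that learning can produce. As a proxy, they constrained the error region to have high *label uncertainty*, computed from the annotator votes in CIFAR-10H (Peterson et al., 2019). They also measured robust accuracy after setting uncertain inputs aside, and found that uncertainty inferred from hard labels agrees poorly with human uncertainty. Their work leads to three questions. What is the limit for learnable classifiers? Can uncertain inputs force vulnerability on the clear inputs that remain? How much annotation is needed to prevent this?

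We answer these questions in a distribution-free model. When two nearby inputs have different labels, a classifier can protect only one of them, and it should protect the clear one. Hard labels do not reveal which one that is, even when they are all correct. Finitely many votes per input reveal it only in part, and the missing part can be computed exactly.

**Contributions.** We assume a concept of dimension $d$ that is locally constant around inputs of uncertainty below $\gamma_1$. We measure adversarial risk on inputs of uncertainty at most $\gamma_0=\gamma_1-\Delta$.

We show that any fixed number of votes per input leaves a positive worst-case risk, even for linear concepts and unlimited data (Section 3). We then match this lower bound exactly in the large-sample limit, and within $O(\log^2m)$ at each sample size $m$ (Theorem 4.1).

For two classes the limit has a closed form. For thresholds in $[0.1,0.9]$ and $\delta\le\Delta\le1/60$, bringing it below $\delta$ takes $\Theta(\log(1/\delta)/\sqrt\Delta)$ votes per input. With three or more classes it takes $\Theta(\log(1/\delta)/\Delta)$, however many classes there are (Theorem 4.2). We also obtain an exact limit for uncertainty-weighted regret with no assumption on the concept (Theorem 4.4). Finally, for thresholds in the same range, we determine the total annotation cost up to absolute constants (Theorem 5.1).

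All of these are worst-case statistical results. They do not estimate the limit for a particular dataset, and our learners need not be computationally efficient. Appendix A discusses earlier work and the sources of our techniques.

**Notation.** We write $[k]=\{1,\dots,k\}$. Logarithms are natural unless a base is shown. The letters $C,C_0,C',\dots$ and the symbols $O,\Omega,\Theta$ involve only absolute constants. The Chebyshev polynomial $T_r$ is defined by $T_r(\cos t)=\cos rt$. Each input $x\in\mathcal X$ has a perturbation set $\mathcal B(x)\ni x$, such as an $\ell_p$ ball of radius $\epsilon$. As usual in learning theory, we assume that the sets and maps we form are measurable.

## 2 Preliminaries

**Label Uncertainty.** A *task* consists of an input distribution $\mu$, a concept $c:\mathcal X\to[k]$, and a label distribution $\eta(x)$ at each input, under which $c(x)$ is a most likely label. We swap the coordinates $1$ and $c(x)$, so that $\eta(x)$ lies in

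$$\Sigma=\Big\{\eta\in[0,1]^k:\ \sum_y\eta_y=1,\ \ \eta_1=\max_y\eta_y\Big\}.$$

Following Zhang and Evans (2022), the *label uncertainty* is $\mathrm{lu}(\eta)=1-\eta_1+\max_{y\ge2}\eta_y$. It lies in $[0,1]$ on $\Sigma$. We write $\mathrm{lu}(x)$ for $\mathrm{lu}(\eta(x))$.

Fix $0\le\gamma_0<\gamma_1<1$ and let $\Delta=\gamma_1-\gamma_0$. An input or label distribution is *clear* if $\mathrm{lu}\le\gamma_0$, and *ambiguous* if $\mathrm{lu}\ge\gamma_1$.

The *dimension* of a class $\mathcal H\subseteq[k]^{\mathcal X}$ is the VC dimension of the sets $\{(x,y):h(x)\ne y\}$, $h\in\mathcal H$. This is the graph dimension, which equals the usual VC dimension when $k=2$.

**Definition 2.1 (Stable Task).** A task is *stable* for $\mathcal H$ if $c\in\mathcal H$ and, for $\mu$-almost every $x$ that is not ambiguous, $c$ is constant on $\mathcal B(x)$.

In other words, annotators are uncertain about any input whose true label can be changed by a small perturbation. Nothing else is assumed about $\eta$.

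**Adversarial Risk.** The *vulnerable region* of a classifier $f$ is

$$V_f=\{x:\exists\,x'\in\mathcal B(x)\text{ with }f(x')\ne c(x)\}.$$

**Definition 2.2 (Adversarial Risk on Clear Inputs).** We set $\mathrm{AdvRisk}(f)=\mu(V_f\cap\{\mathrm{lu}\le\gamma_0\})$.

In a stable task, $c(x')=c(x)$ around almost every clear input. So this is also the error-region adversarial risk used by Zhang and Evans, restricted to the inputs kept when one abstains above uncertainty $\gamma_0$. In particular, $\mathrm{AdvRisk}(c)=0$.

**Learnable Intrinsic Robustness.** A learner knows $\mathcal B,\mathcal H,\gamma_0,\gamma_1$. It receives $m$ independent inputs from $\mu$. Each input $x$ comes with $c(x)$ and with $r\ge0$ *votes* drawn independently from $\eta(x)$. The learner may use randomness, and it outputs any deterministic classifier $\hat f$.

**Definition 2.3 (Minimax Risk).** For $d\ge1$, let

$$\mathcal R(d,m,r)=\sup_{\mathcal X,\mathcal B,\mathcal H}\ \inf_{\text{learners}}\ \sup_{\text{stable tasks}}\ \mathbb E\,\mathrm{AdvRisk}(\hat f),$$

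where $\mathcal H$ has dimension at most $d$. We call $1-\mathcal R(d,m,r)$ the *learnable intrinsic robustness*.

## 3 Hard Labels are Insufficient

Without an adversary, votes are unnecessary, since $c\in\mathcal H$ can be PAC learned from its labels. They are also unnecessary if there are no ambiguous inputs (Montasser et al., 2019). We now show that they are needed when both are present.

**Populations that Votes Cannot Distinguish.** For a probability measure $P$ on $\Sigma$, let $P_r$ be the law of $r$ independent votes from a single $\eta\sim P$. We compare such laws by the triangular discrimination

$$D(P_r,Q_r)=\sum_{v\in[k]^r}\frac{(P_r(v)-Q_r(v))^2}{P_r(v)+Q_r(v)},\qquad\text{with }0/0=0.$$

**Definition 3.1 (Confusion Function).** For $u\ge0$, let

$$\omega_r(u)=\max\big\{P(\text{clear}):\ Q(\text{ambiguous})=1,\ \ D(P_r,Q_r)\le u\big\}.$$

This is the largest share of clear inputs in a population whose votes resemble those of an entirely ambiguous population.

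**Theorem 3.2.** *Let $\mathcal B$ be the $\ell_p$ ball of any radius $\epsilon>0$ in $\mathbb R^{d+2}$, with $1\le p\le\infty$. There is a class of $2^d$ linear classifiers such that, for all $m,r,u$ and every learner,*

$$\sup_{\text{stable tasks}}\mathbb E\,\mathrm{AdvRisk}(\hat f)\ \ge\ \frac{\omega_r(u)}4\Big(1-\sqrt{mu/d}\Big).$$

The proof is in Appendix C.1.

**Remark 3.3.** Taking $u=0$ gives the lower bound $\omega_r(0)/4$ at every sample size. With hard labels alone, this equals $1/4$. A method that first infers uncertainty from inputs and hard labels, as confident learning does (Northcutt et al., 2021), is still a learner with $r=0$. It therefore cannot replace human votes without further assumptions. The bound also holds when $\eta$ is required to be $O(1/\epsilon)$-Lipschitz.

## 4 Characterizing Learnable Intrinsic Robustness

Our main theorem, proven in Appendix C.3, shows that the confusion function is the only obstacle. It holds for arbitrary perturbation sets and any number of classes.

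**Theorem 4.1.** *For all $k\ge2$, $d\ge1$ and $r\ge0$,*

$$\lim_{m\to\infty}\mathcal R(d,m,r)=\frac{\omega_r(0)}4 .$$

*Moreover, for every $m\ge4$,*

$$\frac1{32}\,\omega_r\Big(\frac dm\Big)\ \le\ \mathcal R(d,m,r)\ \le\ C\,\omega_r\Big(\frac{d\log^2m}m\Big)\ \le\ C\log^2m\cdot\omega_r\Big(\frac dm\Big).$$

The learner builds a finite list of candidate classifiers from hard labels. It then compares their adversarial errors, weighting each example by a function of its votes. The weights come from the dual of the program in Definition 3.1.

**Evaluating the Limit.** Let $r^*(\delta)$ be the smallest $r$ for which the limit is at most $\delta$. The next theorem is proven in Appendix C.4.

**Theorem 4.2.** *For $k=2$,*

$$\lim_{m\to\infty}\mathcal R(d,m,r)=\frac1{2+2\,T_r\!\left(1+\dfrac{2\Delta}{1-\gamma_1}\right)}.$$

*If $\gamma_0,\gamma_1\in[0.1,0.9]$ and $0<\delta\le\Delta\le1/60$, then, with constants independent of $k$,*

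$$r^*(\delta)=\begin{cases}\Theta\big(\log(1/\delta)/\sqrt\Delta\big),&k=2,\\[2pt]\Theta\big(\log(1/\delta)/\Delta\big),&k\ge3.\end{cases}$$

**Remark 4.3.** For two classes with $\gamma_0=0.1$ and $\gamma_1=0.7$, the limits for $r=0,1,2,3$ are $1/4$, $1/12$, $1/100$ and $1/972$.

For any $k$, suppose we allow only tasks whose ambiguous inputs have measure at most $q$. Then the minimax risk lies between $q\,\omega_r(0)/4$ and $q\,\omega_r(0)+o(1)$ as $m\to\infty$ (Appendix C.3). So the unavoidable vulnerability of the clear inputs is proportional to the mass of the ambiguous ones.

**Tasks that are Not Stable.** An exact limit also holds without stability. For a continuous cost $w:\Sigma\to[0,\infty)$, define

$$\mathrm{AdvRisk}_w(f)=\int_{V_f}w(\eta(x))\,d\mu,\qquad E_r(w)=\min_{\deg g\le r}\ \max_{\Sigma}|w-g|,$$

where the minimum is over polynomials.

**Theorem 4.4.** *In Definition 2.3, allow all tasks, including those with $c\notin\mathcal H$, and replace the risk by the regret $\mathrm{AdvRisk}_w(\hat f)-\inf_{h\in\mathcal H}\mathrm{AdvRisk}_w(h)$. Then the minimax value converges to $E_r(w)/2$ as $m\to\infty$.*

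The proof is in Appendix C.5. In particular, the regret can be driven to zero for all finite-dimensional classes exactly when $w$ is a polynomial of degree at most $r$.

## 5 Learning Robustly with Few Annotations

Using only $r^*(\delta)$ votes per input may require very many inputs, so we now minimize the total number of votes. A *fixed-panel* learner is one as in Section 2, and its cost is $mr$. A *sequential* learner draws labeled inputs and requests votes on them adaptively. Its cost is its expected number of votes on the worst stable task.

**Theorem 5.1.** *Let $k\ge2$, $\gamma_0,\gamma_1\in[0.1,0.9]$ and $0<\delta\le1/24$. In the worst case over perturbation sets and classes of dimension at most $d$, the least cost of achieving expected risk at most $\delta$ on all stable tasks is*

$$\Theta\Big(\frac{d\log(1/\delta)}{\delta\Delta^2}\Big)\ \text{ for fixed-panel learners},\qquad\Theta\Big(\frac d{\delta\Delta^2}\Big)\ \text{ for sequential learners}.$$

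*Both upper bounds use $O(d/\delta)$ inputs.*

The proof is in Appendix C.6. For fixed thresholds, a constant number of votes per input on average is therefore enough. No fixed maximum number of votes per input suffices as $\delta\to0$.

**Annotation Algorithm.** The fixed-panel learner discards inputs whose empirical uncertainty is high and trains on the rest. The sequential learner trains three classifiers in turn and takes their vote. In each round it examines a small random subsample carefully. It also screens the inputs on which an earlier classifier is vulnerable, and stops annotating an input as soon as it looks uncertain.

## 6 Conclusion

Ambiguous inputs can prevent every learner from being robust on clear inputs, even when all training labels are correct and the concept itself is robust there. For stable tasks, the worst-case size of this effect is given by a moment problem, and sequential annotation removes it at constant average cost per input. We leave open whether the factor $\log^2m$ in Theorem 4.1 is necessary, and whether the limit has a closed form for $k\ge3$.

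## References

- I. Aden-Ali, M. M. Høgsgaard, K. G. Larsen, N. Zhivotovskiy. Majority-of-three: The simplest optimal learner? COLT, 2024.
- P. Awasthi, A. Blum, N. Haghtalab, Y. Mansour. Efficient PAC learning from the crowd. COLT, 2017.
- C. Cheng, H. Asi, J. Duchi. How many labelers do you have? A closer look at gold-standard labels. arXiv:2206.12041, 2022.
- S. Chowdhury, R. Urner. On the (un-)avoidability of adversarial examples. arXiv:2106.13326, 2021.
- R. DeVore, G. Lorentz. *Constructive Approximation*. Springer, 1993.
- D. Donoho, R. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 1991.
- F. Dorner, M. Hardt. Don't label twice: Quantity beats quality when comparing binary classifiers on a budget. ICML, 2024.
- *Estimating majority-vote accuracy and other threshold metrics from few answers: Minimax rates*. arXiv:2612.48663.
- K. Fan. Minimax theorems. *PNAS*, 1953.
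- A. Fawzi, H. Fawzi, O. Fawzi. Adversarial vulnerability for any classifier. NeurIPS, 2018.
- J. Gilmer et al. Adversarial spheres. arXiv:1801.02774, 2018.
- P. Gourdeau, V. Kanade, M. Kwiatkowska, J. Worrell. On the hardness of robust classification. NeurIPS, 2019.
- M. Hopkins, D. Kane, S. Lovett, G. Mahajan. Realizable learning is all you need. COLT, 2022.
- K. Jamieson, D. Haas, B. Recht. The power of adaptivity in identifying statistical alternatives. NeurIPS, 2016.
- A. Juditsky, A. Nemirovski. Nonparametric estimation by convex programming. *Annals of Statistics*, 2009.
- A. Khetan, Z. Lipton, A. Anandkumar. Learning from noisy singly-labeled data. ICLR, 2018.
- K. G. Larsen. Bagging is an optimal PAC learner. COLT, 2023.
- J. Lee, P. Valiant. Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. SODA, 2021.
- S. Mahloujifar, D. Diochnos, M. Mahmoody. The curse of concentration in robust learning. AAAI, 2019.
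- P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 1990.
- O. Montasser. Bagging robustly learns VC classes with linear sample complexity. Preprint, 2026.
- O. Montasser, S. Hanneke, N. Srebro. VC classes are adversarially robustly learnable, but only improperly. COLT, 2019.
- C. Northcutt, L. Jiang, I. Chuang. Confident learning: Estimating uncertainty in dataset labels. *JAIR*, 2021.
- J. Peterson, R. Battleday, T. Griffiths, O. Russakovsky. Human uncertainty makes classification more robust. ICCV, 2019.
- Y. Polyanskiy, Y. Wu. Dualizing Le Cam's method for functional estimation. arXiv:1902.05616, 2019.
- R. Schapire. The strength of weak learnability. *Machine Learning*, 1990.
- A. Sherstov. Making polynomials robust to noise. STOC, 2012.
- K. Tian, W. Kong, G. Valiant. Learning populations of parameters. NeurIPS, 2017.
- R. Ushio, T. Ishida, M. Sugiyama. Practical estimation of the optimal classification error with soft labels and calibration. arXiv:2505.20761, 2025.
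- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 2019.
- X. Zhang, D. Evans. Understanding intrinsic robustness using label uncertainty. ICLR, 2022. arXiv:2107.03250.

## A Related Work

### A.1 Learning Adversarially Robust Classifiers

Gourdeau et al. (2019) showed that error-region adversarial risk cannot in general be controlled without distributional assumptions. Chowdhury and Urner (2021) studied how a fixed perturbation radius conflicts with accuracy near the class boundary.

Montasser et al. (2019) proved that VC classes are robustly learnable, using boosting and sample compression. Montasser (2026) obtained linear dependence on the dimension by bagging, which Larsen (2023) and Aden-Ali et al. (2024) had studied, along with related voting rules, for ordinary learning. Lemmas C.1 and C.2 adapt these ideas, and we do not claim them as new. Selecting from a list produced by a realizable learner follows Hopkins et al. (2022).

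In those works, the learner can evaluate the loss on each training example. Here it cannot, because it does not observe which examples are clear.

### A.2 Learning and Estimation from Repeated Labels

Khetan et al. (2018) and Dorner and Hardt (2024) identified settings where one label per input is the best use of a budget. Cheng et al. (2022) showed benefits of multiple labels in parametric models. Ushio et al. (2025) and arXiv:2612.48663 estimate scalar performance measures from few votes. Tian et al. (2017), Jamieson et al. (2016) and Lee and Valiant (2021) studied populations of coins, including the advantage of adaptive sampling.

Describing an estimation rate by a two-point modulus and its dual goes back to Donoho and Liu (1991), Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019). Chebyshev moment matching is used, for example, by Wu and Yang (2019). Our truncation of a long product of polynomials is similar in spirit to Sherstov (2012). Our sequential learner follows the three-classifier scheme of Schapire (1990) and its crowdsourced version by Awasthi et al. (2017).

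To our knowledge, the limits and annotation costs for robust learning in Sections 3–5 are new.

## B Standard Tools

**(B1)** If a class of vectors $e\in\{0,1\}^n$ has VC dimension at most $d$, and $\xi_i$ are independent uniform signs, then $\mathbb E\sup_e\sum_i\xi_ie_i\le C\sqrt{dn}$ (Vershynin, 2018, Section 8.3).

**(B2)** Let $\widehat{\mathrm{lu}}$ be the formula for $\mathrm{lu}$ evaluated at the empirical distribution of $r$ votes. Then, for every $k$,

$$\Pr\big[|\widehat{\mathrm{lu}}-\mathrm{lu}|\ge t\big]\le2e^{-rt^2/8}.$$

Indeed, the error is at most four times the uniform error of the empirical distribution function, so Massart's (1990) inequality applies.

**(B3)** We use three facts about polynomials on $[-1,1]$ (DeVore and Lorentz, 1993).

- *Jackson.* For any $\theta$ and $a\in(0,1]$, some polynomial of degree $O(1/a)$ takes values in $[0,1]$, is at most $0.1$ for $t\le\theta$, and is at least $0.9$ for $t\ge\theta+a$.
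- *Markov.* If $\deg g\le n$ and $|g|\le1$ on $[-1,1]$, then $|g'|\le n^2$ there.
- *Bernstein.* For such $g$ and all complex $z$, $|g(z)|\le\big(|z|+\sqrt{1+|z|^2}\big)^n\le e^{n|z|}$.

**(B4)** Suppose $F(\phi,\pi)$ is continuous and convex in $\phi$ on a compact convex set, and affine in $\pi$ on a convex set. Then $\min_\phi\sup_\pi F=\sup_\pi\min_\phi F$ (Fan, 1953).

**(B5)** The squared Hellinger distance $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$ is subadditive over products. It satisfies $\mathrm{TV}^2\le H^2\le D\le\min\{2\,\mathrm{TV},\chi^2\}$.

**Properties of the Confusion Function.** The divergence $D$ is jointly convex, so $\omega_r$ is concave and nondecreasing. Hence

$$\omega_r(tu)\le t\,\omega_r(u)\qquad\text{for }t\ge1.\tag{1}$$

The clear and ambiguous subsets of $\Sigma$ are compact. By weak compactness, the maximum defining $\omega_r$ is attained, and $\omega_r(u)\to\omega_r(0)$ as $u\downarrow0$. Mixing a clear point into $Q$ with weight $u/2$ shows that $\omega_r(u)\ge u/2$ for $u\le1$.

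For a function $\psi$ of $r$ votes, write $\mathbb E_\eta\psi$ for its mean under $\eta$. The functions $\eta\mapsto\mathbb E_\eta\psi$ are exactly the polynomials of degree at most $r$ on $\Sigma$. So $P_r=Q_r$ if and only if $P$ and $Q$ have the same moments up to degree $r$.

## C Proofs of Main Results

### C.1 Proof of Theorem 3.2

**The construction.** Use coordinates $x_0,\dots,x_{d+1}$ and let $L=10d\epsilon$. For $\sigma\in\{\pm1\}^d$, put

$$g_\sigma(x)=x_0+\frac{\epsilon}{2L}\sum_{j=1}^d\sigma_jx_j .$$

Let $c_\sigma(x)=1$ if $g_\sigma(x)>0$, and $c_\sigma(x)=2$ otherwise. This class has $2^d$ members, so its dimension is at most $d$. For a large integer $M$, let $\mu$ be uniform on the $2dM$ points

$$x^\pm_{j,i}=(\pm3\epsilon/4,\ Le_j,\ Li),\qquad j\in[d],\ i\in[M],$$

where $e_j$ is the $j$th unit vector of $\mathbb R^d$. Call $x^+_{j,i}$ and $x^-_{j,i}$ *twins* in block $j$. Call the twin with sign $\sigma_j$ *favored*, and let $F_\sigma$ be the set of favored points. Three facts hold.

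1. For every $\sigma$, the plus twin has label $1$ and the minus twin has label $2$.
2. At a favored point $|g_\sigma|=5\epsilon/4$, and a perturbation changes $g_\sigma$ by at most $1.05\epsilon$. So $c_\sigma$ is constant on its ball.
3. The midpoint of two twins lies in both of their balls. So every $V_f$ contains at least one twin of each pair.

Let $P,Q$ attain $\omega_r(u)$. Draw $\sigma$ uniformly. Then draw the label distributions independently, from $P$ at favored points and from $Q$ at the other support points. Let $\eta$ be uniform off the support. By fact 2, this task is stable.

**The lower bound.** Condition on $\sigma$ and the training data. Each unsampled favored point is still clear with probability $\omega_r(u)$. Therefore

$$\mathbb E\,\mathrm{AdvRisk}(\hat f)\ge\omega_r(u)\,\mathbb E\,\mu(V_{\hat f}\cap F_\sigma)-m/M .$$

Consider an idealized sample in which each sampled input receives a fresh label distribution from $P$ or $Q$, as appropriate. It can be coupled with the real sample so that they agree unless some input is repeated. That has probability at most $m^2/M$.

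Given $\sigma$, the idealized sample is i.i.d. Flipping $\sigma_j$ exchanges $P_r$ and $Q_r$ on inputs of total mass $1/d$. By (B5), this changes the law of the sample by at most $\sqrt{mu/d}$ in total variation. Facts 1 and 3 now give, for each pair of twins,

$$\Pr[x^+_{j,i}\in V_{\hat f}\mid\sigma_j=1]+\Pr[x^-_{j,i}\in V_{\hat f}\mid\sigma_j=-1]\ge1-\sqrt{mu/d}.$$

Each sign has probability $1/2$, each point has mass $1/(2dM)$, and there are $dM$ pairs. So for the idealized sample, $\mathbb E\,\mu(V_{\hat f}\cap F_\sigma)\ge(1-\sqrt{mu/d})/4$. Letting $M\to\infty$ proves the theorem.

For the last claim of Remark 3.3, interpolate $\eta$ linearly to the uniform distribution within distance $\epsilon/8$ of each support point. The concept is constant on each of these disjoint balls, so it remains a most likely label. ∎

### C.2 Two Lemmas on Robust Learning

Say that $f$ *fails* on $(x,y)$ if $f(x')\ne y$ for some $x'\in\mathcal B(x)$. For each finite multiset $A$ of labeled examples, fix $h_A\in\mathcal H$ with the fewest failures on $A$. Let $\mathrm{Bag}(S)$ be the pointwise plurality vote of $h_A$ over all $2^{|S|}$ subsamples $A$ of $S$, with ties broken by a fixed rule.

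**Lemma C.1.** *Draw $m$ inputs from $\mu$, label them by $c$, and keep each input $x$ independently with probability $\kappa(x)$. Let $f$ be $\mathrm{Bag}$ applied to the kept examples. Then, for every $h\in\mathcal H$,*

$$\mathbb E\int_{V_f}\kappa\,d\mu\le4\int_{V_h}\kappa\,d\mu+\frac{C_0d}{m+1}.$$

*Proof.* Fix a sample $S=((x_i,y_i))_{i\le n}$ on which $h$ fails $\ell$ times, and let $S_{-i}$ omit example $i$. Let $I$ be the set of $i$ such that $\mathrm{Bag}(S_{-i})$ fails on $(x_i,y_i)$. For each $i\in I$, fix a perturbation $x_i'$ witnessing the failure, and put $e_i(g)=\mathbf 1\{g(x_i')\ne y_i\}$.

Let $A$ be a uniformly random subsample of $S$. When a plurality vote is wrong, at least half of the voters are wrong. So $\Pr[i\notin A,\ e_i(h_A)=1]\ge1/4$ for $i\in I$. By the choice of $h_A$, we also have $\mathbb E\sum_{i\in I\cap A}e_i(h_A)\le\ell/2$.

Put $\xi_i=1$ if $i\notin A$ and $\xi_i=-1$ otherwise. By (B1),

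$$\frac{|I|}4-\frac\ell2\le\mathbb E\sup_{g\in\mathcal H}\sum_{i\in I}\xi_ie_i(g)\le C\sqrt{d|I|}\le\frac{|I|}8+2C^2d .$$

Thus $|I|\le4\ell+C_0d$.

Apply this to the kept examples among $m+1$ draws. By exchangeability, the left side of the lemma equals $\mathbb E|I|/(m+1)$. Also $\mathbb E\ell=(m+1)\int_{V_h}\kappa\,d\mu$, which gives the claim. ∎

**Lemma C.2.** *From $m\ge2$ labeled inputs one can construct a list $\mathcal L$ of classifiers with $\log|\mathcal L|\le Cd\log^2m$ and the following property. For each fixed $h\in\mathcal H$, with probability at least $1-1/m$, some $f^*\in\mathcal L$ satisfies $\mu(V_{f^*}\setminus V_h)\le Cd\log^2m/m$.*

*Proof.* Put $n=\lceil4C_0d\rceil$ and $K=\lceil8\log m\rceil+1$. Let $\mathcal L$ consist of the plurality votes of $\mathrm{Bag}(S_1),\dots,\mathrm{Bag}(S_K)$, where each $S_t$ ranges over the $n$-tuples of training examples. Then $|\mathcal L|\le m^{nK}$. We may assume $nK\le m/2$, since otherwise the claimed bound exceeds $1$ for large $C$.

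Let $S'$ consist of the training inputs outside $V_h$. We claim that some member of $\mathcal L$ fails on no point of $S'$. This is trivial if $S'$ is empty.

Otherwise, apply Lemma C.1 with $\kappa=1$ to any distribution on $S'$. It shows that some $n$-tuple has failure probability at most $1/4$ under that distribution. By the minimax theorem, there is a distribution over tuples under which each point of $S'$ suffers a failure with probability at most $1/4$. Draw $K$ tuples from it. At a given point, at least half of them fail with probability at most $e^{-K/8}<1/m$. A union bound proves the claim.

Each member of $\mathcal L$ is specified by $nK$ indices and is independent of the other inputs, of which there are at least $m/2$. So the probability that some $f\in\mathcal L$ has $\mu(V_f\setminus V_h)>t$, while no training input lies in $V_f\setminus V_h$, is at most $m^{nK}e^{-tm/2}$. Take $t=2(nK+1)\log m/m$. ∎

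### C.3 Proof of Theorem 4.1

We first construct the weights.

**Lemma C.3.** *Let $0<u\le1$ and $\lambda=u/\omega_r(u)$. There is a function $\psi:[k]^r\to[-6,6]$ such that, for all $\eta\in\Sigma$:*

1. $\mathbb E_\eta\psi\ge\lambda\,\mathbf 1\{\eta\text{ is clear}\}$;
2. $\mathbb E_\eta\psi\le u$ *if $\eta$ is ambiguous;*
3. $\mathbb E_\eta\psi^2\le8\,\mathbb E_\eta\psi+18u$.

*Proof.* Let $P$ be arbitrary and let $Q$ be supported on the ambiguous set. By (1), $P(\text{clear})\le\omega_r(u)\big(1+D(P_r,Q_r)/u\big)$. Equivalently,

$$\lambda P(\text{clear})-D(P_r,Q_r)\le u .$$

Maximizing separately at each vote pattern gives

$$D(P_r,Q_r)=\max_{\phi:[k]^r\to[-1,1]}\Big\{\mathbb E_{P_r}(2\phi-\phi^2)-\mathbb E_{Q_r}(2\phi+\phi^2)\Big\}.$$

By (B4), there is a single $\phi$ such that, for all $\eta$ and all ambiguous $\eta'$,

$$\lambda\mathbf 1\{\eta\text{ is clear}\}-\mathbb E_\eta(2\phi-\phi^2)+\mathbb E_{\eta'}(2\phi+\phi^2)\le u.\tag{2}$$

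Let $\beta\in[-1,3]$ be the maximum of $\mathbb E_{\eta'}(2\phi+\phi^2)$ over ambiguous $\eta'$, and put $\psi=2\phi-\beta+u$. Property 2 is immediate. Inequality (2) gives

$$\mathbb E_\eta\psi\ge\mathbb E_\eta\phi^2+\lambda\mathbf 1\{\eta\text{ is clear}\},$$

which implies property 1.

Taking $\eta=\eta'$ in (2) shows that $\mathbb E_{\eta'}\phi^2\le u/2$ for ambiguous $\eta'$. Hence $|\beta|\le\sqrt{2u}+u/2$. Finally,

$$\mathbb E_\eta\psi^2\le8\,\mathbb E_\eta\phi^2+2(\beta-u)^2\le8\,\mathbb E_\eta\psi+18u.\qquad∎$$

*Proof of Theorem 4.1.* Theorem 3.2 with $u=0$ gives $\mathcal R\ge\omega_r(0)/4$. With $u=d/(4m)$ and (1), it gives $\mathcal R\ge\omega_r(d/m)/32$. The last inequality of the theorem also follows from (1).

For the upper bounds, put $u_m=d\log^2m/m$. Build $\mathcal L$ from half of the sample, and apply Lemma C.2 with $h=c$. By stability, almost every point of $V_c$ is ambiguous. So with probability $1-O(1/m)$, some $f^*\in\mathcal L$ satisfies

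$$\mu(V_{f^*}\cap\{\mathrm{lu}<\gamma_1\})\le Cu_m.\tag{3}$$

Condition on such a first half. Below, $\widehat W$ and $\hat\mu$ denote empirical versions computed on the second half.

**Finite samples.** We may assume $u_m\le1$, since $\omega_r(1)\ge1/2$. Take $\psi$ from Lemma C.3 with $u=u_m$. Put

$$W(f)=\mathbb E\big[\psi(\text{votes})\,\mathbf 1\{x\in V_f\}\big],$$

and let $\hat f$ minimize $\widehat W$ over $\mathcal L$.

Property 1 gives $W(f)\ge\lambda\,\mathrm{AdvRisk}(f)$ for every $f$. Property 2 and (3) give $W(f^*)=O(u)$. By property 3, each summand of $\widehat W(f)$ has second moment at most $8W(f)+18u$.

Bernstein's concentration inequality and a union bound show that, with probability $1-O(1/m)$, all $f\in\mathcal L$ satisfy

$$|\widehat W(f)-W(f)|\le C\Big(\sqrt{(W(f)+u)u}+u\Big)\le\tfrac12W(f)+C'u .$$

Then $W(\hat f)\le3W(f^*)+4C'u=O(u)$, so $\mathrm{AdvRisk}(\hat f)=O(u/\lambda)=O(\omega_r(u))$. The exceptional events add $O(1/m)$ to the expectation. This is also $O(\omega_r(u))$, because $\omega_r(u)\ge u/2$.

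**The exact limit.** Now fix $u\in(0,1]$ independently of $m$, and write $\omega=\omega_r(u)$. The function $\bar\psi=\psi/\lambda$ is bounded. Its mean is nonnegative everywhere, at least $1$ on clear inputs, and at most $\omega$ on ambiguous inputs. Put

$$W(f,g)=\mathbb E\big[\bar\psi(\text{votes})\,\mathbf 1\{x\in V_f\setminus V_g\}\big],\qquad\zeta=m^{-1/4}.$$

By Hoeffding's inequality, with probability $1-o(1)$, all the quantities $W(f,g)$ and $\mu(V_f\setminus V_g)$ for $f,g\in\mathcal L$ are within $\zeta$ of their empirical versions. This holds uniformly over classes and tasks. Define

$$\mathcal V=\big\{f\in\mathcal L:\ \widehat W(f,g)\le\omega\,\hat\mu(V_f\setminus V_g)+3\zeta\ \text{ for all }g\in\mathcal L\big\}.$$

For large $m$, (3) gives $W(f^*,g)\le\omega\,\mu(V_{f^*}\setminus V_g)+\zeta$ for every $g$. So $f^*\in\mathcal V$. Moreover, every $f\in\mathcal V$ satisfies

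$$\mathrm{AdvRisk}(f)\le\mathrm{AdvRisk}(f^*)+W(f,f^*)\le\omega\,\hat\mu(V_f\setminus V_{f^*})+5\zeta.\tag{4}$$

Suppose $f$ and $g$ are drawn independently from one distribution on $\mathcal V$, and let $\pi(x)=\Pr[x\in V_f]$. Then

$$\mathbb E\,\hat\mu(V_f\setminus V_g)=\int\pi(1-\pi)\,d\hat\mu\le\tfrac14.\tag{5}$$

By the minimax theorem, there is therefore a distribution of $f\in\mathcal V$ with $\mathbb E\,\hat\mu(V_f\setminus V_g)\le1/4$ for every $g\in\mathcal V$. It depends only on the data. The learner draws $\hat f$ from it, and outputs anything if $\mathcal V$ is empty. By (4), its expected risk is at most $\omega_r(u)/4+o(1)$. Letting $m\to\infty$ and then $u\downarrow0$ completes the proof. ∎

*Proof of the bounds in Remark 4.3.* Minimize the empirical version of $\mathbb E[\bar\psi\,\mathbf 1\{x\in V_f\}]$ over $\mathcal L$. This expectation dominates $\mathrm{AdvRisk}(f)$, and by (3) it is at most $q\,\omega_r(u)+o(1)$ at $f^*$. Hoeffding's inequality and $u\downarrow0$ give the upper bound.

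For the lower bound, use the construction of Appendix C.1 with $u=0$ and total mass $q$. Put the remaining mass at $(2\epsilon,0,\dots,0)$, with uncertainty zero. ∎

### C.4 Proof of Theorem 4.2

We begin with a classical moment construction.

**Lemma C.4.** *For $z>1$ and $n\ge0$, there are probability measures $P$ on $[-1,1]\cup\{z\}$ and $Q$ on $[-1,1]$ that have equal moments up to degree $n$, with $P(\{z\})=2/(1+T_n(z))$.*

*Proof.* The case $n=0$ is trivial. Otherwise, Lagrange interpolation at the points $t_i=\cos(i\pi/n)$ gives

$$g(z)=\sum_{i=0}^n\ell_i\,g(t_i)\qquad\text{whenever }\deg g\le n,$$

where $\ell_i$ has sign $(-1)^i$. Taking $g=1$ and $g=T_n$ gives $\sum\ell_i=1$ and $\sum|\ell_i|=T_n(z)$. Move the negative terms to the left side. Both sides become integrals against positive measures of mass $(1+T_n(z))/2$. Normalizing them gives $P$ and $Q$. ∎

The next lemma gives an upper bound that does not depend on the number of classes.

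**Lemma C.5.** *For every $k$ and $0<\delta\le1/2$, there is a polynomial of degree $O(\Delta^{-1}\log(1/(\delta\Delta)))$ that is nonnegative on $\Sigma$, at least $1$ on the clear set, and at most $\delta$ on the ambiguous set.*

*Proof.* Let $a=\Delta/4$ and $\xi=\delta a/16$.

**Step polynomials.** For each $\theta\ge0$, we construct a polynomial $S_\theta$ of degree at most $n=O(a^{-1}\log(1/\xi))$. It takes values in $[0,1]$ on $[-1,1]$, and for $t\in[0,1]$ it satisfies

$$S_\theta(t)\le\xi t\ \text{ if }t\le\theta,\qquad S_\theta(t)\ge1-\xi\ \text{ if }t\ge\theta+a.$$

Let $g$ be the Jackson polynomial from (B3), of degree $n_1=O(1/a)$, and put $\tilde g=(g-g(0))^2$. In the lower range, Markov's inequality gives $\tilde g(t)\le\min\{0.01,\,n_1^2t\}$. In the upper range, $\tilde g(t)\ge0.64$. Define

$$S_\theta(t)=\Pr\big[\mathrm{Bin}(2j,\tilde g(t))\ge j\big].$$

In the lower range this is at most $(4\tilde g(t))^j\le4n_1^2t\,(0.04)^{j-1}$. In the upper range it is at least $1-e^{-4j(0.14)^2}$. Since $\xi\le a$, some $j=O(\log(1/\xi))$ suffices.

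**Truncating a product.** Put $F_\theta(\eta)=\prod_{y\ge2}(1-S_\theta(\eta_y))$ and $s=\max_{y\ge2}\eta_y$. On $\Sigma$ we have $0\le F_\theta\le1$. Moreover, $F_\theta\ge1-\xi$ if $s\le\theta$, and $F_\theta\le\xi$ if $s\ge\theta+a$.

The degree of $F_\theta$ grows with $k$. However, Bernstein's bound in (B3) gives

$$|F_\theta(z\eta)|\le\prod_{y\ge2}e^{n|z|\eta_y}\le e^{n|z|}\qquad(z\in\mathbb C,\ \eta\in\Sigma).$$

By Cauchy's estimate on $|z|=e$, the homogeneous part of degree $i$ has absolute value at most $e^{en-i}$ on $\Sigma$. Let $\tilde F_\theta$ be the truncation of $F_\theta$ at degree $\lceil en+\log(1/\xi)\rceil$. Then $|\tilde F_\theta-F_\theta|\le\xi$ on $\Sigma$.

**Combining thresholds.** Let $b=1-\gamma_0$, and note that $b>4a$. Define

$$G(\eta)=4\sum_{\theta\in\{0,a,2a,\dots\}\cap[0,1]}S_{b+\theta-2a}(\eta_1)\,\tilde F_\theta(\eta)^2 .$$

This polynomial is nonnegative on $\Sigma$ and has the required degree.

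Suppose $\eta$ is clear, so that $\eta_1\ge b+s$. Choose a grid point with $s\le\theta<s+a$. Then $\eta_1\ge b+\theta-a$, and therefore $G(\eta)\ge4(1-\xi)(1-2\xi)^2\ge1$.

Suppose $\eta$ is ambiguous, so that $\eta_1\le b+s-4a$. For each $\theta$, either $s\ge\theta+a$ or $\eta_1\le b+\theta-2a$. In both cases the summand is at most $2\xi$. There are at most $2/a$ summands, so $G(\eta)\le16\xi/a=\delta$. ∎

*Proof of Theorem 4.2.* By Theorem 4.1, it suffices to evaluate $\omega_r(0)$. Suppose a polynomial $G$ of degree at most $r$ dominates the indicator of the clear set on $\Sigma$. Then

$$\omega_r(0)\le\max_{\eta\text{ ambiguous}}G(\eta),\tag{6}$$

because $P_r=Q_r$ implies $P(\text{clear})\le\int G\,dP=\int G\,dQ$.

**Two classes.** Here $\mathrm{lu}=2\eta_2$, so

$$t=1+\frac{2(\gamma_1-\mathrm{lu})}{1-\gamma_1}$$

is an affine coordinate on $\Sigma$, with $t\ge-1$. The ambiguous set is $\{|t|\le1\}$. The clear set is $\{t\ge z\}$, where $z=1+2\Delta/(1-\gamma_1)$.

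Lemma C.4 gives $\omega_r(0)\ge2/(1+T_r(z))$. Applying (6) to $G=(1+T_r(t))/(1+T_r(z))$ gives the reverse inequality. This proves the exact formula. The order of $r^*(\delta)$ follows from the identity

$$2+2T_r(z)=4\cosh^2\Big(r\,\operatorname{arsinh}\sqrt{\Delta/(1-\gamma_1)}\Big).$$

**Three or more classes.** Since $\delta\le\Delta$, Lemma C.5 and (6) give the upper bound on $r^*(\delta)$.

For the lower bound, let $\rho=1/30$ and consider

$$\eta(t)=\big(1-\tfrac23\gamma_0,\ \tfrac13\gamma_0+t,\ \tfrac13\gamma_0-t,\ 0,\dots,0\big),\qquad|t|\le\rho .$$

These points lie in $\Sigma$ and have uncertainty $\gamma_0+|t|$. So $t=0$ is clear, and $t^2\in[\Delta^2,\rho^2]$ is ambiguous.

Apply Lemma C.4 to the affine function of $t^2$ that sends $\Delta^2$ to $1$ and $\rho^2$ to $-1$. Take $n=\lfloor r/2\rfloor$ and $z=(\rho^2+\Delta^2)/(\rho^2-\Delta^2)$. Give $t$ an independent uniform sign under both measures. All moments of $t$ up to degree $r$ then agree. Since $\Delta\le\rho/2$,

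$$\omega_r(0)\ge\frac1{T_n(z)}\ge\Big(\frac{\rho-\Delta}{\rho+\Delta}\Big)^n\ge e^{-60r\Delta}.$$

Hence $r^*(\delta)\ge\log(1/(4\delta))/(60\Delta)$. ∎

### C.5 Proof of Theorem 4.4

**Upper bound.** Choose a function $\psi$ of the votes with $|\mathbb E_\eta\psi-w(\eta)|\le E_r(w)$ on $\Sigma$. For any classifiers $f$ and $g$,

$$\mathrm{AdvRisk}_w(f)-\mathrm{AdvRisk}_w(g)\le\mathbb E\big[\psi\,(\mathbf 1_{V_f}-\mathbf 1_{V_g})\big]+E_r(w)\,\mu(V_f\triangle V_g)=:A(f,g).$$

Build $\mathcal L$ from half of the sample. Apply Lemma C.2 to a nearly optimal $h\in\mathcal H$. Since $w$ is bounded and nonnegative, with probability $1-o(1)$ some $f^*\in\mathcal L$ has regret at most $o(1)$. On the second half, the empirical matrix $\widehat A$ is uniformly within $o(1)$ of $A$, again with probability $1-o(1)$.

If $f$ and $g$ are independent and identically distributed on $\mathcal L$, the first term of $\widehat A(f,g)$ has mean zero. The second has mean at most $E_r(w)/2$, by the computation in (5). So the minimax theorem gives a distribution of $f$ with $\mathbb E\widehat A(f,g)\le E_r(w)/2$ for every $g\in\mathcal L$. Drawing $\hat f$ from it and taking $g=f^*$ bounds the expected regret by $E_r(w)/2+o(1)$.

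**Lower bound.** By Hahn–Banach duality, there are probability measures $P,Q$ on $\Sigma$ with $P_r=Q_r$ and $\int w\,dP-\int w\,dQ=2E_r(w)$. Use them in the construction of Appendix C.1. The task need not be stable now.

The idealized sample is independent of $\sigma$, and the learner fails on at least one twin of each pair. So, as $M\to\infty$, its expected weighted risk is at least $(\int w\,dP+\int w\,dQ)/4-o(1)$. The classifier $c_\sigma$ fails only at unfavored points, so its expected weighted risk is at most $\frac12\int w\,dQ$. The difference between these bounds tends to $E_r(w)/2$. ∎

### C.6 Proof of Theorem 5.1

In both upper bounds it suffices to obtain risk $O(\delta)$ and then rescale $\delta$.

**Upper bound for fixed panels.** Take $m=\lceil d/\delta\rceil$ and $r=\lceil32\Delta^{-2}\log(2/\delta)\rceil$. Keep an input if $\widehat{\mathrm{lu}}\le\gamma_0+\Delta/2$, and apply $\mathrm{Bag}$ to the kept examples. By (B2), clear inputs are kept with probability at least $1/2$, and ambiguous inputs with probability at most $\delta$. Lemma C.1 with $h=c$ bounds the expected risk by $2(4+C_0)\delta$.

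**Upper bound for sequential annotation.** Let $b=\lceil300/\Delta^2\rceil$ and $J=\lceil\sqrt{\log_2(1/\delta)}\rceil$. The procedure $\mathrm{Test}(\gamma)$ runs stages $j=1,\dots,J$ on one input. Stage $j$ draws $jb$ fresh votes, and rejects if their empirical uncertainty exceeds $\gamma+\Delta/4$. The input passes if no stage rejects.

By (B2), the estimate at stage $j$ is off by $\Delta/4$ or more with probability at most $4^{-j}$. This has three consequences.

- If $\mathrm{lu}\le\gamma$, the input passes with probability at least $1/2$.
- If $\mathrm{lu}\ge\gamma+\Delta/2$, it passes with probability at most $2^{-J(J+1)}\le\delta$, and the expected number of votes is $O(b)$.
- The test never uses more than $O(b\log(1/\delta))$ votes.

For $t=1,2,3$, let $U_t=\bigcup_{s<t}V_{f_s}$ and do the following.

1. Draw $\lceil d/\delta\rceil$ fresh labeled inputs.
2. On each input, run $\mathrm{Test}(\gamma_0+\Delta/2)$ with probability $\sqrt\delta$.
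3. On each input that lies in $U_t$, also run $\mathrm{Test}(\gamma_0)$.
4. Let $f_t$ be $\mathrm{Bag}$ applied to the inputs that pass at least one test.

The output is the plurality vote of $f_1,f_2,f_3$.

Let $G=\{\mathrm{lu}\le\gamma_0+\Delta/2\}$. Given the earlier rounds, the probability of keeping an input is at most $2\delta$ if it is ambiguous. It is at least $\sqrt\delta/2$ on $G$, and at least $1/2$ on the clear part of $U_t$. Lemma C.1 with $h=c$ therefore gives

$$\mathbb E\,\mu(V_{f_t}\cap G)=O(\sqrt\delta),\qquad\mathbb E\,\mu(V_{f_t}\cap U_t\cap\{\mathrm{lu}\le\gamma_0\})=O(\delta).\tag{7}$$

The plurality vote is vulnerable only where at least two of the three classifiers are. Such points lie in $(V_{f_2}\cap U_2)\cup(V_{f_3}\cap U_3)$. So the second bound in (7) gives risk $O(\delta)$.

The expected number of votes per input in round $t$ is at most

$$O(b)+\big(\sqrt\delta+\mathbb E\,\mu(U_t\cap G)\big)\cdot O(b\log(1/\delta)).$$

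By the first bound in (7), this is $O(b)$. The total cost is $O(d/(\delta\Delta^2))$.

**Lower bound for fixed panels.** For $i=0,1$, let $\eta^{(i)}=(1-\gamma_i/2,\gamma_i/2,0,\dots,0)$, which has uncertainty $\gamma_i$. In either order, the $\chi^2$ and KL divergences between $\eta^{(0)}$ and $\eta^{(1)}$ are at most $v=10\Delta^2$.

Let $Q$ be the point mass at $\eta^{(1)}$. Let $P$ give mass $p$ to $\eta^{(0)}$ and the rest to $\eta^{(1)}$. By (B5),

$$D:=D(P_r,Q_r)\le\min\{2p,\ p^2(e^{rv}-1)\}.$$

Take $p=8\delta$. Since $\omega_r(D)\ge p$, Theorem 3.2 shows that risk at most $\delta$ requires $mD\ge d/4$. There are two cases.

- If $rv\ge\frac12\log(1/\delta)$, then $D\le2p$ gives $mr\ge d\log(1/\delta)/(128\,\delta v)$.
- Otherwise $D\le p^2rv\,\delta^{-1/2}$, so $mr\ge d\,\delta^{-3/2}/(256\,v)$.

Since $\delta^{-1/2}\ge\log(1/\delta)$, both cases give the claimed bound.

**Lower bound for sequential annotation.** Use the same $P$ and $Q$ with $p=24\delta$, and the twins of Appendix C.1. Give each block an independent uniform state $\tau_j\in\{+,-,0\}$. In state $\pm$, set $\sigma_j=\pm1$ and draw the label distributions as before. In state $0$, set $\sigma_j=1$ and use $Q$ on both sides. All resulting tasks are stable. The inputs and their labels carry no information about $\tau$.

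Suppose the learner has cost $N<\infty$. Let $N_j$ be the number of votes it requests in block $j$, and let $n_j=\mathbb E[N_j\mid\tau_j=0]$. Then $\sum_jn_j\le3N$. Let $\mathbb P_j^s$ be the law of the learner's transcript given $\tau_j=s$.

For a point $x$, let $\Lambda_x$ be the likelihood ratio of its observed votes under $\eta^{(0)}$ against $\eta^{(1)}$. Then

$$\frac{d\mathbb P_j^+}{d\mathbb P_j^0}=\prod_{i\in[M]}\big(1-p+p\,\Lambda_{x^+_{j,i}}\big).$$

By concavity of the logarithm, $-\log(1-p+p\Lambda)\le-p\log\Lambda$. Wald's identity then gives $\mathrm{KL}(\mathbb P_j^0\|\mathbb P_j^+)\le pvn_j$, and the same holds for $\mathbb P_j^-$. By Pinsker's inequality, the triangle inequality and Jensen's inequality,

$$\frac1d\sum_j\mathrm{TV}(\mathbb P_j^+,\mathbb P_j^-)\le\frac1d\sum_j\sqrt{2pvn_j}\le\sqrt{6pvN/d}.$$

Given $\tau$ and the transcript, a favored point in a block with $\tau_j\ne0$ that received no votes is still clear with probability $p$. The points that received votes have expected mass at most $N/M$. We now argue as in Appendix C.1, with each of the states $\pm$ having probability $1/3$. This gives

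$$\mathbb E\,\mathrm{AdvRisk}(\hat f)\ge\frac p6\Big(1-\sqrt{6pvN/d}\Big)-\frac NM .$$

Let $M\to\infty$. Since $p=24\delta$, risk at most $\delta$ forces $\sqrt{6pvN/d}\ge3/4$. Hence $N=\Omega(d/(\delta\Delta^2))$. ∎
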